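# Condition number thresholds in the global convergence of inexact Newton methods

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper examines how far the global convergence theory of Brown and Saad for inexact Newton methods can be made quantitative. We consider systems $F(u)=0$ in $\mathbf R^N$, $N\ge3$, for which the Jacobian has condition number at most $M$ everywhere and the Hessian of $\frac12\|F\|^2$ is bounded. For $M<2$, their linesearch methods, and their trust region methods with an initial radius that is not too small, obey an iteration bound that involves neither $N$ nor the norm of the inverse Jacobian. The constant 2 is sharp. For every $M>2$, methods whose steps satisfy an angle condition and a sufficient decrease condition can need arbitrarily many iterations to halve the residual, with the dimension and all the other constants fixed. For $M=4$, every deterministic method needs more than $\lfloor N/2\rfloor$ evaluations in the worst case, even if each evaluation returns all derivatives of $F$.

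**Keywords:** Nonlinear systems; Inexact Newton methods; Trust region techniques; Lower complexity bounds; Quasiconformal mappings.

**AMS (MOS) Subject Classification:** 65H10, 65Y20, 30C65.

## 1 Introduction

In [2], Brown and Saad proved global convergence results for Newton iterations in which the linear systems are solved approximately in a subspace. Their main trust region theorem shows that the gradient of the merit function tends to zero. It does not say how long one must wait for the residual to become small. We determine here the condition numbers for which hypotheses of their kind can answer that question.

Let $F:\mathbf R^N\to\mathbf R^N$, and write
$$J=F',\qquad f=\tfrac12\|F\|^2,\qquad g=\nabla f=J^TF,$$
where $\|\cdot\|$ is the Euclidean norm or the induced operator norm. An inexact Newton method computes a direction $p_n$ with
$$\|F(u_n)+J(u_n)p_n\|\le\eta\|F(u_n)\|,\qquad 0<\eta<1, \tag{1.1}$$
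for instance by GMRES. A linesearch or a trust region then produces $u_{n+1}=u_n+\delta_n$. The essential hypotheses of Theorem 4.4 of [2] are
$$\operatorname{cond}_2(J(u))\le M,\qquad \|\nabla^2f(u)\|\le\gamma. \tag{1.2}$$
In [2] the first bound is needed only at the iterates. We impose both on all of $\mathbf R^N$, which restricts our upper bound and strengthens our lower bounds.

The unusual feature of (1.2) is that it prescribes no bound on $\|J^{-1}\|$: all singular values may become small together. Even so, for $N\ge3$ a theorem of Zorich [14] provides a unique root $u_*$. Given a starting point $u_0\ne u_*$, we set
$$d=\|u_0-u_*\|,\qquad \kappa=\frac{\gamma d^2}{\|F(u_0)\|^2}. \tag{1.3}$$
For a linear system, with the best $\gamma$, we have $1\le\kappa\le M^2$. We ask whether $M$ and $\kappa$ control the cost of halving the residual, and obtain three answers.

- **For $M<2$ they do.** The methods of [2] need $O(\kappa^{M/(2-M)})$ iterations, uniformly in $N\ge3$. For trust regions we assume an initial radius of at least $\|g(u_0)\|/\gamma$ (Theorem 3.2).
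- **For $M>2$ they do not.** The iteration count is unbounded for every method with an angle condition and a sufficient decrease condition, even when $N$ is fixed and $\kappa$ is an absolute constant (Theorem 4.2).
- **For $M=4$ no deterministic method has a bound independent of $N$.** With $\kappa$ an absolute constant, $\lfloor N/2\rfloor$ evaluations of $F$ and all its derivatives do not suffice (Theorem 5.1).

The qualitative theory was developed further by Eisenstat and Walker [5]. Global complexity bounds for nonlinear equations usually either concern approximate stationarity or assume a quantitative nondegeneracy condition, as in Nesterov [11]. Yudin and Gasnikov [13] have recently given matching lower bounds for Gauss–Newton type methods in both settings. Their hard instance for the nondegenerate case is a single equation in many unknowns, and the bound grows with the nondegeneracy and smoothness parameters. Our systems are square and uniformly well conditioned, and in Theorems 4.2 and 5.1 the parameters of the class stay fixed.

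The first bound in (1.2) is the defining inequality of quasiconformal mapping theory. Distortion estimates for such mappings are classical [6], and dimension-free estimates with sharp exponents appear in [15]. We use one as a tool and claim no novelty for it. The interplay between smoothness and degeneracy of these mappings is also an established subject; see Bonk and Heinonen [1].

In Section 2 we collect the properties of the problems and methods. Section 3 contains the upper bound, and Section 4 the examples showing that the threshold is 2. Section 5 treats arbitrary deterministic methods, and Section 6 lists what remains open.

## 2 Inexact Newton methods for well conditioned systems

### 2.1 The problem class

Let $\mathcal F_N(M,\gamma)$ be the set of $C^2$ maps $F:\mathbf R^N\to\mathbf R^N$ for which $J(u)$ is nonsingular and (1.2) holds at every $u$.

**Lemma 2.1** *If $F\in\mathcal F_N(M,\gamma)$, then at every point*
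$$\|g\|\le\sqrt\gamma\,\|F\|,\qquad \|J\|\,\|F\|\le M\|g\|,\qquad \|J\|^2\le M^2\gamma .$$

**Proof:** The first bound follows from $0\le f(u-g/\gamma)\le f(u)-\|g\|^2/(2\gamma)$. The second holds because the smallest singular value of $J$ is at least $\|J\|/M$. Together they give the third where $F\neq0$. Zeros of $F$ are isolated, so it holds everywhere. □

We need two facts about quasiconformal mappings. The first is the smooth case of Zorich's theorem [14].

**Theorem 2.2** *Let $N\ge3$. A $C^1$ map of $\mathbf R^N$ into itself whose Jacobian is everywhere nonsingular, with bounded condition number, is a diffeomorphism onto $\mathbf R^N$.*

The second is a distortion estimate of the kind obtained in [15]. A short proof of this explicit form is given in the Appendix.

**Theorem 2.3** *Let $F$ be a $C^1$ diffeomorphism of $\mathbf R^N$, $N\ge2$, with $\operatorname{cond}_2(J)\le M$. For $v,w\ne u$ put*
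$$X=\frac{\|v-u\|}{\|w-u\|},\qquad Y=\frac{\|F(v)-F(u)\|}{\|F(w)-F(u)\|}.$$
*Then*
$$\frac{Y}{1+Y}\le64M^4X^{1/M},\qquad \frac{X}{1+X}\le64M^4Y^{1/M}. \tag{2.1}$$

### 2.2 Linesearch and trust region methods

Write $g_n=g(u_n)$. We use only three properties of the iterates, with constants $\sigma,\alpha\in(0,1)$ and $c_0>0$:
$$-g_n^T\delta_n\ge\sigma\|g_n\|\,\|\delta_n\|, \tag{2.2}$$
$$f(u_{n+1})\le f(u_n)+\alpha\, g_n^T\delta_n, \tag{2.3}$$
$$f(u_n)-f(u_{n+1})\ge\frac{c_0}{\gamma}\min_{k\le n}\|g_k\|^2. \tag{2.4}$$

The linesearch methods of [2, §3] take $\delta_n=\lambda p_n$, subject to (1.1) and (2.3). In one version $\lambda$ starts at a value of at least 1, and is multiplied by a factor in $[\theta_{\min},\theta_{\max}]\subset(0,1)$ after each rejection. In the other, $\lambda>0$ must also satisfy $f(u_{n+1})\ge f(u_n)+\beta g_n^T\delta_n$, with $\beta<1$.

The trust region method [2, Algorithm 4.2] chooses a subspace on which the minimizer $p_n$ of $\|F+Jp\|$ satisfies (1.1). The dogleg path joins $0$ to the Cauchy point in this subspace, and that point to $p_n$. The step for radius $\tau$ is the point $\delta$ of the path with norm $\min\{\tau,\|p_n\|\}$. Put
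$$\mathrm{ared}=f(u_n)-f(u_n+\delta),\qquad \mathrm{pred}=-g_n^T\delta-\tfrac12\|J\delta\|^2 .$$
The parameters are $\alpha_1,\alpha_2,\gamma_1\in(0,1)$ and an initial radius $\tau_{-1}$. The accepted radius $\tau_n$ must give $\mathrm{ared}\ge\alpha_1\mathrm{pred}$, and one of the following must hold:

- $\tau_n\ge\tau_{n-1}$;
- $\tau_n\ge\|p_{n-1}\|$;
- $\mathrm{ared}<\alpha_2\mathrm{pred}$ for some $\tau\le\tau_n/\gamma_1$, at iteration $n$ or $n-1$.

**Proposition 2.4** *For $F\in\mathcal F_N(M,\gamma)$, these methods satisfy (2.2)–(2.4) with constants depending only on $M$, $\eta$ and the parameters $\alpha,\beta,\theta_{\min},\alpha_1,\alpha_2,\gamma_1$. For (2.4) in the trust region case we assume $\tau_{-1}\ge\|g_0\|/\gamma$.*

**Proof:** Let $\sigma=(1-\eta)/((1+\eta)M)$. By Lemma 3.4 and Corollary 3.5 of [2], the angle condition (2.2) holds for any $p$ satisfying (1.1). It also holds for the orthogonal projection of $-g$ onto any subspace containing such a $p$.

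For a linesearch only (2.4) remains. If $\lambda\ge1$, the decrease is at least $\alpha(1-\eta)\|F\|^2\ge\alpha(1-\eta)\|g\|^2/\gamma$. By Taylor's theorem, a rejected step has length at least $2(1-\alpha)\sigma\|g\|/\gamma$, and a step satisfying the $\beta$-condition has length at least $2(1-\beta)\sigma\|g\|/\gamma$. In the remaining cases $\|\delta_n\|$ is therefore at least a fixed multiple of $\|g_n\|/\gamma$, and (2.2) and (2.3) give (2.4).

A dogleg step is a nonnegative combination of two vectors in the convex cone (2.2), so it lies in that cone. The convex inequality $\|J\delta\|^2+g^T\delta\le0$ holds at the three vertices of the path, hence along it. Thus $\mathrm{pred}\ge-\frac12g^T\delta$, and (2.3) holds with $\alpha=\alpha_1/2$.

Lemma 4.3 of [2], Lemma 2.1 and Taylor's theorem give
$$\mathrm{pred}\ge\tfrac12\sigma\|g\|\min\Big\{\tau,\frac{\sigma\|g\|}{M^2\gamma}\Big\},\qquad \mathrm{ared}\ge\mathrm{pred}-\tfrac12\gamma\tau^2 .$$
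Let $c_1=(1-\alpha_2)\sigma/M^2$. Then $\mathrm{ared}\ge\alpha_2\mathrm{pred}$ whenever $\tau\le c_1\|g\|/\gamma$. Also $\|Jp_n\|^2=-g_n^Tp_n\ge\sigma\|g_n\|\|p_n\|$, so $\|p_n\|\ge c_1\|g_n\|/\gamma$. Induction gives $\tau_n\ge\gamma_1c_1\min_{k\le n}\|g_k\|/\gamma$, and (2.4) follows from the bound on pred. □

## 3 Global convergence results for condition numbers below two

For $N\ge3$ and any $M$, Theorem 2.2 shows that the sublevel sets of $f$ are compact and that $g$ vanishes only at $u_*$. Every sequence satisfying (2.4) therefore converges to $u_*$. To obtain a rate we must bound the gradient from below.

The idea is as follows. If $\|g(u)\|$ is of order $r$ while $F(u)$ is not small, then $F$ shrinks the ball of radius $r$ about $u$ to size $r^2$. By (2.1) it cannot shrink that ball below size $r^M$. For $M<2$ this prevents $r$ from being small.

**Theorem 3.1** *There is an absolute constant $C_0$ with the following property. Let $N\ge3$, $1\le M<2$ and $F\in\mathcal F_N(M,\gamma)$. If $\|F(u)\|\le\|F(u_0)\|$, then*
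$$\frac{\|F(u)\|}{\|F(u_0)\|}\le C_0\,\kappa\left(\frac{\|g(u)\|}{\gamma d}\right)^{2-M}. \tag{3.1}$$

**Proof:** Assume $u\ne u_*$. Put $K=1024\ge64M^4$ and
$$R=\|F(u)\|,\qquad \epsilon=\frac R{\|F(u_0)\|},\qquad \ell=\|u-u_*\|,\qquad r=\frac{\|g(u)\|}{2\gamma}>0 .$$
Since $g(u_*)=0$, we have $r\le\ell/2$. By Lemma 2.1, $r\le R/(2\sqrt\gamma)$ and the function $\|F\|$ is $\sqrt\gamma$-Lipschitz. On the ball of radius $r$ about $u$ we thus have $\|F\|\ge R/2$ and $\|g\|\le3\gamma r$. Lemma 2.1 gives $\|J\|\le12\gamma r/R$ there.

Apply (2.1) with $\|v-u\|=r$ and $w=u_*$. Then $X=r/\ell\le1$ and $Y\le12\gamma r^2/R^2$. Hence $X^M\le4K^2Y$, and so
$$R^2\le48K^2\gamma\,\ell^M r^{2-M}. \tag{3.2}$$

To estimate $\ell$, use (2.1) with base point $u_*$. The first inequality, with $v=u_0$ and $w=u$, gives $\frac12\le K(d/\ell)^{1/M}$, so $\ell/d\le4K^2$. The second, with $v=u$ and $w=u_0$, now gives $\ell/d\le5K^3\epsilon^{1/M}$. Substituting in (3.2) yields
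$$\epsilon\le1200K^8\kappa\,(r/d)^{2-M},$$
which implies (3.1). □

We have made no attempt to keep $C_0$ small.

**Theorem 3.2** *Let $N\ge3$, $1\le M<2$, $F\in\mathcal F_N(M,\gamma)$ and $0<\epsilon<1$. Any sequence satisfying (2.4) has $\|F(u_n)\|\le\epsilon\|F(u_0)\|$ as soon as*
$$n\ge\frac{\Lambda}{c_0}\ln\frac1\epsilon,\qquad\text{where }\ \Lambda=\big(C_0^2\,\kappa^M\epsilon^{2-2M}\big)^{1/(2-M)} .$$

**Proof:** The ratios $\epsilon_n=\|F(u_n)\|/\|F(u_0)\|$ are nonincreasing. By (3.1),
$$\|g_k\|\ge\gamma d\,\big(\epsilon_n/(C_0\kappa)\big)^{1/(2-M)}\qquad(k\le n).$$
As long as $\epsilon_n\ge\epsilon$, (2.4) therefore gives
$$\epsilon_{n+1}^2\le\epsilon_n^2-2c_0\kappa\Big(\frac{\epsilon_n}{C_0\kappa}\Big)^{2/(2-M)}\le\Big(1-\frac{2c_0}{\Lambda}\Big)\epsilon_n^2 .$$
Thus $\epsilon_{n+1}\le e^{-c_0/\Lambda}\epsilon_n$ until the tolerance is reached. □

## 4 Lower bounds for linesearch and trust region methods

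From now on $\chi:\mathbf R\to[0,1]$ is a fixed $C^\infty$ function with $\chi=0$ on $(-\infty,0]$, $\chi=1$ on $[1,\infty)$, and $0\le\chi'\le2$. For a nonzero point $u$ we write $r=\|u\|$, $t=\ln r$ and $\omega=u/r$. The first and second derivatives of $t$ and $\omega$ have norms $O(1/r)$ and $O(1/r^2)$, uniformly in $N$. The letter $C$ denotes absolute constants.

We combine two standard quasiconformal maps, the radial stretch and the logarithmic spiral. If $a=e^{A(t)}$ and $Q(t)$ is orthogonal, the map $u\mapsto aQu$ has Jacobian
$$aQ\big[I+(A'\omega+Q^TQ'\omega)\,\omega^T\big]. \tag{4.1}$$

Let $1<m\le3$, $0<\rho<e^{-2}$, $0<\nu\le\frac18$ and $D\ge0$, with $D=0$ if $m\le2$. Choose $L>2\pi$, depending on $m$, so that $(L+2\pi)/(L-2\pi)\le m$. Define $A$ by $A(0)=0$ and
$$A'(t)=(m-1)\chi(-t)\chi(t-\ln\rho)-\nu\,\chi(\ln\rho-L-t)\,\chi(t-\ln\rho+L+D).$$
Let $Q(t)$ rotate the $(e_1,e_2)$ plane through the angle $\pi\chi((\ln\rho-t)/L)$, and set
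$$F(u)=aQu-e_1,\qquad F(0)=-e_1 . \tag{4.2}$$

Moving inward from the unit sphere, one crosses three shells. The first makes the Jacobian small. The second reverses the direction of descent. In the third, $a$ increases again toward the origin, which will limit the length of acceptable steps.

The map is affine near $0$ and is $C^\infty$. Its only root is $u_*=e_1$. Let $a_\rho$ and $a_0$ be the values of $a$ at $r=\rho$ and near $r=0$. The definition of $A$ gives
$$r^{m-1}\le a\le e^4r^{m-1}\quad(\rho\le r\le1),\qquad e^{\nu(D-2)}\le a_0/a_\rho\le e^{\nu D}. \tag{4.3}$$

**Lemma 4.1** *The map (4.2) has a nonsingular Jacobian with $\operatorname{cond}_2(J)\le m$. Moreover,*
$$\|\nabla^2f\|\le C\max\{1,\rho^{m-2}\}\quad(r\ge\rho),\qquad \|\nabla^2f\|\le C'\rho^{m-2}\quad(r\le\rho),$$
*where $C'$ is independent of $\rho$ and $N$.*

**Proof:** The three shells are disjoint. By (4.1), the condition numbers in them are at most $m$, $(L+2\pi)/(L-2\pi)$ and $1/(1-\nu)$, and the third shell is present only if $m>2$. Elsewhere the condition number is 1.

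For $r\ge1$ we have $\nabla^2f=I$. For $\rho\le r\le1$ we have $f=\frac12a^2r^2-a\,e_1^Tu+\frac12$, and $A'$, $A''$ are bounded by absolute constants. Hence $\|\nabla^2f\|\le C(a^2+a/r)$, and (4.3) gives the first bound.

For $r\le\rho$ we can write $F(u)=a_\rho\rho\,\Psi(u/\rho)-e_1$, where the smooth map $\Psi$ does not depend on $\rho$. Thus $\|F\|=O(1)$, $\|J\|=O(\rho^{m-1})$ and $\|F''\|=O(\rho^{m-2})$, uniformly in $N$. The second bound follows from $\|\nabla^2f\|\le\|J\|^2+\|F\|\|F''\|$. □

**Theorem 4.2** *There is an absolute constant $\gamma_*$ with the following property. Let $M>2$, $N\ge3$, $\sigma,\alpha\in(0,1)$ and $n\ge1$. There is a $C^\infty$ map $F\in\mathcal F_N(M,\gamma_*)$, with $\|F(0)\|=\|u_*\|=1$, such that every sequence starting at $u_0=0$ and satisfying (2.2) and (2.3) has*
$$\|F(u_k)\|\ge\tfrac78\qquad(0\le k\le n).$$

**Proof:** Use (4.2) with $m=\min\{M,3\}$ and $\nu=\sigma/8$. By (4.3) we can choose $D$ so that
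$$a_0/a_\rho>(4/(\alpha\sigma))^n .$$
Since $m>2$, we can then take $\rho$ so small that $C'\rho^{m-2}\le1$ and $a_0\rho\le\sigma/8$. Lemma 4.1 gives $F\in\mathcal F_N(M,\gamma_*)$ with $\gamma_*$ absolute.

Write $a(u)$ for the value of $a$ at $u$. It is nonincreasing in $r$ for $r\le\rho$. We prove by induction that, for $k\le n$,
$$e_1^Tu_k\le0,\qquad \|u_k\|<\rho,\qquad a(u_k)\ge(\alpha\sigma/4)^ka_0 . \tag{4.4}$$
This is clear for $k=0$. Suppose it holds for some $k<n$.

Then $a(u_k)>a_\rho$, so $u_k$ lies nearer the origin than the second shell. There $Q^Te_1=-e_1$, $Q'=0$ and $-\nu\le A'\le0$. By (4.1),
$$g_k=a\,(I+A'\omega\omega^T)(au_k+e_1),\qquad\text{so}\qquad \|g_k/a-e_1\|\le a_0\rho+\nu\le\sigma/4 .$$
(At the origin the term containing $A'$ is absent.) With (2.2) this gives
$$-e_1^T\delta_k\ge\big(\sigma(1-\sigma/4)-\sigma/4\big)\|\delta_k\|\ge0 ,$$
which is the first assertion for $k+1$.

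At a point with $e_1^Tu\le0$ and $r\ge\rho$ we have $\|F\|^2=a^2r^2-2a\,e_1^Tu+1>1$. Since $f$ does not increase along the sequence, $\|u_{k+1}\|<\rho$.

If $\|u_{k+1}\|\le2\|u_k\|$, then $a(u_{k+1})\ge2^{-\nu}a(u_k)$, which suffices for the third assertion. Otherwise $\|\delta_k\|\ge\frac12\|u_{k+1}\|>0$. Every $u$ satisfies $f(0)-f(u)\le a(u)\|u\|$, so (2.2) and (2.3) give
$$a(u_{k+1})\|u_{k+1}\|\ge f(u_k)-f(u_{k+1})\ge\alpha\sigma\|g_k\|\|\delta_k\|\ge\frac{\alpha\sigma}4\,a(u_k)\|u_{k+1}\| .$$
This proves (4.4). Finally, $\|F(u_k)\|\ge1-a_0\rho\ge\frac78$. □

One map thus defeats all admissible sequences at once. Exact Newton steps, larger subspaces, the addition of the steepest descent direction suggested in [2, §5], and different rules for the step length or radius do not help.

The same family shows that Theorem 3.1 is sharp, and gives information at $M=2$.

**Proposition 4.3** *Let $1<M\le2$ and $N\ge3$. There is a constant $C_M$ such that, for all small $\rho$, the map (4.2) with $m=M$ and $D=0$ lies in $\mathcal F_N(M,\gamma)$ with $\gamma=C_M\rho^{M-2}$. For $u_0=0$ we have $\kappa=\gamma$, and:*

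*(i) $\|g(u_0)\|/(\gamma d)=O(\rho)$. Hence the exponent $2-M$ in (3.1) cannot be increased, even if $C_0$ may depend on $M$ and $N$.*

*(ii) If a trust region method of §2.2 has $\tau_{k+1}\le\Gamma\tau_k$ for all $k\ge0$, with $\Gamma\ge1$, and halves the residual in $n$ iterations, then $n\Gamma^n\ge1/(2\rho)$.*

**Proof:** Membership follows from Lemma 4.1. We have $g(0)=a_\rho e_1$, so (4.3) gives the estimate in (i). With an exponent $q>2-M$, the right side of (3.1) at $u_0$ would be $O(\rho^{M-2+q})$, while the left side is 1.

For (ii), a descent step from $0$ has $e_1^T\delta_0<0$. As in the preceding proof, acceptance forces $\|\delta_0\|<\rho$. On the other hand, (1.1) and $a\le1$ give $\|p_0\|\ge1-\eta>\rho$ for small $\rho$. Hence $\tau_0=\|\delta_0\|<\rho$, and $\|u_n\|\le n\Gamma^n\rho$. The claim follows from $\|F(u)\|\ge1-\|u\|$. □

At $M=2$ the value of $\kappa$ is independent of $\rho$, so no iteration bound holds for trust region methods with bounded growth of the radius. For $1<M<2$, the choice $\Gamma=1$, which Algorithm 4.2 of [2] permits, needs $\Omega(\kappa^{1/(2-M)})$ iterations. The exponent in Theorem 3.2 must therefore blow up like $1/(2-M)$.

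## 5 A lower bound for arbitrary deterministic methods

The map (4.2) is easy to solve for a method that may abandon descent and jump away from the origin. In this section we show that, for $M=4$, no deterministic strategy has a bound independent of the dimension.

A *deterministic method* selects $x_1=0,x_2,x_3,\dots$, each as an arbitrary function of the values of $F$ and all its derivatives at the preceding points. Its answer is counted as one of these points.

**Theorem 5.1** *There is an absolute constant $\gamma_{**}$ with the following property. Let $N\ge3$ and $n=\lfloor N/2\rfloor$. For every deterministic method there is a $C^\infty$ map $F\in\mathcal F_N(4,\gamma_{**})$, with $\|F(0)\|=1$ and $\|u_*\|=\sqrt2$, such that*
$$\|F(x_i)\|>\tfrac12\qquad(1\le i\le n).$$

The proof uses a chain of hidden directions and a resisting oracle, as in Carmon, Duchi, Hinder and Sidford [4]; see Jang and Ryu [7] for a vector-valued version. A radial function with a hidden channel of descent appears in Kornowski and Shamir [9], and modifications in small balls around the queries appear in [8]. Both of these works concern nonsmooth scalar functions.

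There are two additional difficulties here. The merit function must come from a square system with a small condition number. Also, the method sees the whole Jacobian, which carries much more information than the gradient. The next lemma deals with the first difficulty.

**Lemma 5.2** *Let $N\ge3$ and $1\le n\le N$. There is a $C^\infty$ map $H\in\mathcal F_N(3.8,\gamma_{**})$, with $\gamma_{**}$ absolute, such that $H(0)=-e_1$, the root has norm $\sqrt2$, and the following holds. If $1\le i\le n$ and $y\perp e_i,\dots,e_n$, then:*

*(a) $\|H(y)\|>\frac12$;*

*(b) there is a ball centered at $y$ on which $\|H(Rz)\|=\|H(z)\|$ for every orthogonal $R$ that fixes $y,e_1,\dots,e_i$.*

**Proof:** We first build an axially symmetric map $H_0$, and then turn its axis slowly as the radius changes.

*Step 1: angular profiles.* Choose a smooth bijection $\varphi$ of $[0,\pi]$, affine near both ends, with $\frac35\le\varphi'\le\frac32$, and with $\varphi(\theta)=\theta+\pi/6$ on an interval $\mathcal I$ centered at $\pi/2$. This is possible because the required mean slopes on the two halves are $\frac43$ and $\frac23$. Shrink $\mathcal I$ so that $\sin(\theta+\lambda\pi/6)\ge\frac34$ for $\theta\in\mathcal I$ and $0\le\lambda\le1$.

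At $\pi/2$ the function $\ln(-2\cos\varphi)$ vanishes and has derivative $\sqrt3<\frac74$. We can therefore choose a smooth $b$, supported in $\mathcal I$, with
$$|b|\le1,\qquad |b'|\le\tfrac74,\qquad \tfrac12e^{b}=-\cos\varphi\ \text{ near }\pi/2 .$$

*Step 2: the map $H_0$.* Let $L$ be a large absolute constant, and put $t_0=-nL$ and $t_1=t_0-2L$. Define $\lambda(t)=\chi((t-t_1)/L)$. Define $k(t)>0$ by $k(t_1)=1$ and $(\ln k)'=\chi(t_1-t)$.

Write $z=r(\cos\theta\,e_1+\sin\theta\,v)$, where $v\perp e_1$ is a unit vector. Set
$$\phi=(1-\lambda)\theta+\lambda\varphi(\theta),\qquad c=\tfrac12k\,e^{\lambda b(\theta)},\qquad s=\sqrt{r^2+c^2}-c,$$
$$H_0(z)=s(\cos\phi\,e_1+\sin\phi\,v)-e_1 .$$

For $t\le t_1-1$ we have $\phi=\theta$, and $c$ and $s$ are constant multiples of $r$. Thus $H_0$ is affine near $0$, with $H_0(0)=-e_1$. Near each pole, $s$ is independent of $\theta$ and the angular map is a dilation in normal coordinates. Hence $H_0$ is $C^\infty$. It vanishes only when $\theta=0$ and $s=1$, that is, at $\sqrt2e_1$.

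For $t\ge t_0-L$ and $\theta$ near $\pi/2$ we have $\cos\phi=-c$. Since $s^2+2cs=r^2$, it follows that there
$$\|H_0(z)\|^2=1+\|z\|^2 . \tag{5.1}$$

*Step 3: the condition number.* Put $\mu=c/\sqrt{r^2+c^2}\in(0,1)$. Differentiating $s^2+2cs=r^2$ gives
$$d\ln s=(1+\mu)\,dt-\mu\,d\ln c. \tag{5.2}$$
For $t\le t_1$ the map $H_0+e_1$ is radial with $1\le d\ln s/dt\le2$, so its condition number is at most 2.

For $t\ge t_1$, and off the axis, the Jacobian in orthonormal polar frames is $s/r$ times
$$\begin{pmatrix}1+\mu&-\mu\lambda b'\\0&\phi_\theta\end{pmatrix}\oplus\frac{\sin\phi}{\sin\theta}\,I_{N-2}, \tag{5.3}$$
up to an error of norm $O(1/L)$ in (5.3), caused by $\lambda'$.

We have $\frac35\le\phi_\theta\le\frac32$, so $\min\{\phi,\pi-\phi\}\ge\frac35\min\{\theta,\pi-\theta\}$. Concavity of the sine gives $\sin\phi\ge\frac35\sin\theta$. The same argument for the inverse function gives $\sin\phi\le\frac32\sin\theta$. For $\theta\notin\mathcal I$, the matrix (5.3) is therefore diagonal with entries in $[\frac35,2]$.

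For $\theta\in\mathcal I$ we have $\phi_\theta=1$ and $\frac34\le\sin\phi/\sin\theta\le\frac32$. Let
$$B=\begin{pmatrix}2&-\lambda b'\\0&1\end{pmatrix}.$$
The $2\times2$ block in (5.3) is $(1-\mu)I+\mu B$. Its inverse is $(1-\tilde\mu)I+\tilde\mu B^{-1}$, with $\tilde\mu=2\mu/(1+\mu)\in(0,1)$. Since $\det B=2$ and $\|B\|\ge2$, the relation
$$\|B\|^2+4\|B\|^{-2}=5+(\lambda b')^2\le\tfrac{129}{16}$$
gives $\|B\|\le\frac{11}4$ and $\|B^{-1}\|=\frac12\|B\|\le\frac{11}8$. All singular values of (5.3) thus lie in $[\frac8{11},\frac{11}4]$.

These bounds extend to the axis by continuity. Hence $H_0'$ is nonsingular everywhere and
$$\operatorname{cond}_2(H_0')\le\tfrac{121}{32}+O(1/L). \tag{5.4}$$

*Step 4: the Hessian.* Let $h_0=\frac12\|H_0\|^2=\frac12+\frac12s^2-s\cos\phi$. For $t\le t_1-1$ its Hessian is $(s/r)^2I$, which has norm at most 1.

For $t\ge t_1-1$ we have $c\ge1/(2e^2)$, so $s+s^2\le Cr^2$. By (5.2) and the choice of profiles, $\ln s$ and $\cos\phi$ are smooth functions of $(t,\cos\theta)$ whose first and second derivatives are bounded by absolute constants. Here we use that $\mu$ is a function of $t-\ln c$ with bounded derivative. Since $\cos\theta=e_1^T\omega$, the chain rule gives
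$$\|\nabla h_0\|\le Cr,\qquad\|\nabla^2h_0\|\le C\qquad(t\ge t_1-1). \tag{5.5}$$

*Step 5: turning the axis.* For $1\le j<n$, let $G_j(t)$ be the plane rotation that turns $e_j$ toward $e_{j+1}$ through the angle $\frac\pi2\chi((t-t_0)/L-j+1)$. Put
$$G=G_{n-1}\cdots G_1,\qquad \Pi(y)=G(\ln\|y\|)^Ty,\qquad H=H_0\circ\Pi .$$
The map $\Pi$ preserves norms and is the identity for $t\le t_0$. At most one factor of $G$ varies at any $t$, so $\|G'\|\le\pi/L$ and $\|G''\|\le C$.

By (4.1), $\operatorname{cond}_2(\Pi')\le(L+\pi)/(L-\pi)$. Since $121/32<3.8$, (5.4) lets us fix $L$ so that $\operatorname{cond}_2(H')\le3.8$. Also $\|\Pi'\|\le C$ and $\|\Pi''\|\le C/r$. With (5.5), this bounds the Hessian of $h_0\circ\Pi$ by an absolute constant $\gamma_{**}$.

It remains to check (a) and (b). The value $\|H(z)\|$ depends only on $\|z\|$ and on $w^Tz$, where $w=G(\ln\|z\|)e_1$. Let $y\perp e_i,\dots,e_n$.

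Suppose first that $\|y\|<e^{t_0+(i-1)L}$. Near $y$ we then have $w\in\operatorname{span}\{e_1,\dots,e_i\}$, which gives (b). Moreover $\|H(y)\|\ge1-\|y\|>1-e^{-L}>\frac12$.

Otherwise $w\in\operatorname{span}\{e_i,\dots,e_n\}$ at $y$, so $w^Ty=0$ and $\Pi(y)$ has $\theta=\pi/2$. By (5.1), $\|H(z)\|^2=1+\|z\|^2$ on a ball about $y$. This gives both (a) and (b). □

To deal with the second difficulty we twist $H$ near each evaluation point. The twists alter the Jacobian but leave the merit function unchanged.

**Proof of Theorem 5.1:** A repeated evaluation gives no information, so we may assume that the method selects $n$ distinct points. Let $H$ be given by Lemma 5.2, and put
$$E_0=\{0\},\qquad E_i=\operatorname{span}\{e_1,\dots,e_i,e_{n+1},\dots,e_{n+i}\}.$$

We construct $U_0=I,U_1,\dots,U_n\in SO(N)$ while running the method. When $x_i$ is selected, choose $R_i\in SO(N)$ that fixes $E_{i-1}$ pointwise and maps the component of $U_{i-1}x_i$ in $E_{i-1}^\perp$ to a multiple of $e_{n+i}$. This is possible because $\dim E_{i-1}^\perp\ge2$. Put $U_i=R_iU_{i-1}$ and $y_i=U_ix_i$. Then
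$$y_i\in E_i,\qquad y_i\perp e_i,\dots,e_n .$$
We answer with the value and derivatives of $H\circ U_i$ at $x_i$.

We must now find one map that is consistent with all the answers. Let $U=U_n$. The matrix $UU_i^T=R_n\cdots R_{i+1}$ fixes $E_i$ pointwise. Hence $Ux_i=y_i$, and the $y_i$ are distinct. We can also write $U_iU^T=\exp S_i$, where $S_i$ is skew-symmetric, vanishes on $E_i$, and has $\|S_i\|\le\pi$.

Choose $\varepsilon>0$ so that the closed balls of radius $\varepsilon$ about the $y_i$ are disjoint and Lemma 5.2(b) holds on each. Let $T$ be the identity outside these balls. In the $i$th ball let $T(y_i)=y_i$ and
$$T(z)=\exp\!\Big[\chi\Big(\frac1{100\pi}\ln\frac{\varepsilon}{\|z-y_i\|}\Big)S_i\Big]z .$$
Then $T$ is $C^\infty$, preserves norms, and equals $U_iU^T$ near $y_i$. Since $S_iy_i=0$, formula (4.1) applies with center $y_i$, and gives $\operatorname{cond}_2(T')\le51/49$.

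Set $F=H\circ T\circ U$. Its Jacobian is nonsingular, with condition number at most $3.8\cdot51/49<4$. The rotations used in the $i$th ball fix $y_i,e_1,\dots,e_i$. Lemma 5.2(b) therefore gives
$$\|F(x)\|=\|H(Ux)\|\qquad\text{for all }x .$$
Consequently $\|\nabla^2f\|\le\gamma_{**}$, however small $\varepsilon$ is. Also $\|F(0)\|=1$ and $\|u_*\|=\sqrt2$.

Near $x_i$ we have $F=H\circ U_i$. By induction, the method applied to $F$ selects exactly $x_1,\dots,x_n$. Lemma 5.2(a) gives $\|F(x_i)\|=\|H(y_i)\|>\frac12$. □

## 6 Conclusion

Under the hypotheses (1.2), imposed on all of $\mathbf R^N$ with $N\ge3$, the convergence theory of [2] can be sharpened to an iteration bound in terms of $M$ and $\kappa$, valid for all the methods of Proposition 2.4, if and only if $M<2$. For $M\ge4$, no other deterministic algorithm can supply a bound independent of the dimension.

Several questions remain open. For arbitrary deterministic methods we have located the threshold only between 2 and 4, and for linesearch methods we have not treated $M=2$ itself. For $1<M<2$, the worst-case exponent of $\kappa$ is shown only to lie between $1/(2-M)$ and $M/(2-M)$. Finally, Theorem 5.1 does not cover randomized methods, and its proof uses the fact that (1.2) bounds $\nabla^2f$ rather than $F''$.

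## Appendix

The argument below is the classical isoperimetric method of Morrey [10] and Reshetnyak [12], carried out in the spherical metric.

**Proof of Theorem 2.3:** It suffices to prove the first inequality in (2.1), since the second is the first applied to $F^{-1}$.

Give $\mathbf R^N$ the spherical metric with density $w(y)=1/(1+\|y\|^2)$. Denote its volume by $V$ and its distance by $q$. Then
$$q(0,y)=\arctan\|y\|\ge\|y\|/\sqrt{1+\|y\|^2}.$$
The spherical isoperimetric inequality [3] says that a region with $C^1$ boundary has at least the boundary area of a cap of equal volume.

Let $\Phi$ be a homeomorphism of $\mathbf R^N$ fixing $0$ which, away from $0$, is a $C^1$ diffeomorphism with $\operatorname{cond}_2(\Phi')\le M$. For the Euclidean ball $B(x,t)$, define $\rho_x(t)$ by
$$v(t):=V(\Phi(B(x,t)))=V(B(0,\rho_x(t))).$$
Suppose $x=0$ or $t<\|x\|$. Write $\rho=\rho_x(t)$ and $\zeta=\rho/(1+\rho^2)$, and let $\Sigma$ be the area of the Euclidean unit sphere. The Jacobian of $\Phi$ along any hyperplane is at most $(M|\det\Phi'|)^{(N-1)/N}$. The isoperimetric inequality and Hölder's inequality therefore give
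$$\Sigma\zeta^{N-1}\le(Mv'(t))^{(N-1)/N}(\Sigma t^{N-1})^{1/N}.$$
Since $v'=\Sigma\zeta^N\rho'/\rho$, this says that $t\rho'/\rho\ge1/M$. Hence, in this range,
$$\rho_x(t)\,t^{-1/M}\ \text{ is nondecreasing in }t. \tag{A.1}$$

Next, $\|\Phi'\|^N\le M^N|\det\Phi'|$, and spherical volume is at most Euclidean volume. So the $L^N$ mean of $w(\Phi)\|\Phi'\|$ over $B(x,t)$ is at most $M\rho_x(t)/t$. Integrate along rays from $x$, and use Minkowski's inequality and (A.1). If $x=0$ or $r\le\|x\|$, the $L^N$ mean of $q(\Phi(\cdot),\Phi(x))$ over $B(x,r)$ is then at most
$$\int_0^r\frac{M\rho_x(t)}t\,dt\le M^2\rho_x(r).$$

Now let $r=\|x\|>0$. The ball $B(x/2,r/2)$ lies in both $B(0,r)$ and $B(x,r)$, and passing to it increases $L^N$ means by at most a factor 2. Both of the larger balls lie in $B(0,2r)$. The triangle inequality gives
$$\frac{\|\Phi(x)\|}{\sqrt{1+\|\Phi(x)\|^2}}\le2M^2\big(\rho_0(r)+\rho_x(r)\big)\le4M^2\rho_0(2\|x\|). \tag{A.2}$$

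The inversion $\iota(y)=y/\|y\|^2$ is conformal and is a spherical isometry. Replacing $\Phi$ by $\iota\circ\Phi\circ\iota$ preserves our assumptions and replaces $\rho_0(t)$ by $1/\rho_0(1/t)$. Thus (A.2) also gives, for $z\neq0$,
$$\frac1{\sqrt{1+\|\Phi(z)\|^2}}\le\frac{4M^2}{\rho_0(\|z\|/2)}. \tag{A.3}$$

Finally, let $u,v,w$ be the points in the theorem, and put $x=v-u$ and $z=w-u$. Take for $\Phi$ the multiple of $F(u+\cdot)-F(u)$ with $\|\Phi(x)\|\|\Phi(z)\|=1$. The left sides of (A.2) and (A.3) are then both $\sqrt{Y/(1+Y)}$. If $X\le\frac14$, multiplying these inequalities and using (A.1) yields
$$\frac Y{1+Y}\le16M^4(4X)^{1/M}\le64M^4X^{1/M}.$$
If $X>\frac14$, the required inequality is trivial. □
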